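\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{scheme}[theorem]{Scheme}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\trel}{t_{\rm rel}}

\title{The cost of omitting the Fixman force in Metropolized\\ mass-penalized dynamics of large systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

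\begin{abstract}
In the implicit mass-matrix penalization (IMMP) method of Plech\'a\v{c} and Rousset, the gradient of the Fixman potential may be left out of the integrator, because a Metropolis test restores the canonical distribution. We determine the resulting dynamics for large interacting systems. As the time step vanishes, the scheme becomes a Langevin process with random reversals of all velocities. Let $s$ be the mean size of the omitted force and $\gamma$ the friction. We consider compact configuration spaces and assume a bound on the weighted curvature, bounds on the Hessian of the omitted potential, and a logarithmic Sobolev inequality. We prove that the process is close to an explicit overdamped diffusion when $s\gg1$ and $\gamma\gg s^{-1/2}$. The error is bounded in operator norm on $L^2$, with constants independent of the dimension, and this yields the relaxation time and the asymptotic variances. For $s^{-1/2}\ll\gamma\ll s$ the mobility is proportional to the friction: it is asymptotically $2\gamma/s^2$ across the omitted force and $\gamma/s^2$ along it. We apply this to finite-range lattice systems of $N$ angles with a bounded penalty $\nu$, a uniform logarithmic Sobolev inequality and an extensive Fixman potential. At fixed friction the relaxation time is of order $1+\nu^4N$, whereas it stays bounded when the force is computed. When $\nu^4N$ is large, the best friction reduces it only to order $\nu^2\sqrt N$.
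\end{abstract}

\section{Introduction}

This paper concerns the sampling of a canonical distribution by a Metropolized Langevin scheme whose integrator ignores part of the force. The motivation is the IMMP method of Plech\'a\v{c} and Rousset \cite{PR}. That method slows down selected degrees of freedom $\xi(q)$ by replacing the mass matrix $M$ with
\begin{equation}\label{e:mass}
M_\nu(q)=M+\nu^2\,\nabla_q\xi\,M_z\,\nabla_q^T\xi .
\end{equation}
The law of the positions is preserved if one adds to the potential $V$ the Fixman potential, which at unit temperature is
\begin{equation}\label{e:fix}
W(q)=\tfrac12\ln\det M_\nu(q).
\end{equation}
The gradient of $W$ is expensive. It is therefore proposed in \cite[\S4.2]{PR} to integrate the equations of motion without it, and to use $W$ only in the Metropolis test of the generalized hybrid Monte Carlo (GHMC) scheme \cite{Hor}. The invariant distribution remains exact. We ask what dynamics this scheme follows in a large system, and how fast it samples.

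The question persists for arbitrarily small time steps. One step of length $h$ changes the energy by about $h\,v\cdot\nabla W$, where $v$ is the velocity, and every rejection reverses $v$. As $h\to0$ one obtains a Langevin process in the potential $V$ whose velocity is reversed at rate $(v\cdot\nabla W)_+$. The mean rate of reversals is $s/\sqrt{2\pi}$, where $s$ is the equilibrium mean of $|\nabla W|$. For a system of $N$ particles at fixed penalty, $s$ is typically of order $\sqrt N$.

If the reversals were independent of the state, they would act as an additional friction of order $s$. The relaxation time would then be of order $\gamma+s$, where $\gamma$ is the friction of the thermostat. We show that it is of order $\gamma+s^2/\gamma$.

The following heuristic explains the difference. Put $n=\nabla W/|\nabla W|$, and write $v=Zn+v'$ with $v'\perp n$. The missing force makes $Z$ increase at speed about $s$, and a reversal maps $(Z,v')$ to $(-Z,-v')$. Over short times, neither mechanism moves the point
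\[
q-\frac{Z}{s}\,v'-\frac{Z^2}{2s}\,n .
\]
The system oscillates around this point, and it is the thermostat that displaces it. The point diffuses with coefficient $2\gamma/s^2$ across $n$ and $\gamma/s^2$ along $n$.

Our main result, Theorem~\ref{t:main}, makes this precise and extends it to large frictions. We work on a compact configuration space. We assume a bound on the weighted Ricci curvature, bounds on the Hessian of $W$, and a logarithmic Sobolev inequality; see (A1)--(A3) in Section~\ref{s:eff}. No product structure or convexity is required. Let $L$ be the generator of the process with reversals, and $\Pi$ the average over velocities. We construct an explicit mobility $m\asymp\gamma/(s^2+\gamma^2)$ and an explicit reversible diffusion generator $\cL$ in the positions such that
\[
\big\|e^{\tau L/m}-e^{\tau\cL}\Pi\big\|_{L^2\to L^2}\le C\sqrt\eps\,(1+\tau^{-1/2})\,e^{-c\tau},
\qquad \eps=s^{-1}+(s\gamma^2)^{-1/3}.
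\]
The constants do not depend on the dimension. Under these assumptions, and for large $s$, we obtain the following conclusions.
\begin{enumerate}
\item When $\eps$ is small, the positions follow an overdamped dynamics in the full potential, including the part whose force is never computed.
\item For $s^{-1/2}\ll\gamma\ll s$, increasing the friction accelerates this dynamics. The direction of the omitted force has half the mobility of the other directions.
\item When $\eps$ is small, the relaxation time is determined up to a factor $1+O(\sqrt\eps)$, and the asymptotic variances are determined uniformly over the unit ball of $L^2$.
\item The smallest relaxation time over all $\gamma>0$ is of order $s$.
\end{enumerate}
The time step is sent to zero first. We do not treat a joint limit of step and size, nor the alkane model of \cite{PR}, with its rigid bonds and its penalty growing with $N$.

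The possibility of using different Hamiltonians for the proposal and for the test goes back to \cite{DKPR}. That reversals degrade GHMC is well known, and it is pointed out in \cite{PR} that they make the motion resemble an overdamped one. The cost analysis for free fields in \cite{KP} works with the average acceptance rate. The simulations of \cite{WP} show that reversals matter most at low friction. The algorithm of \cite{RV} is designed to avoid them, and the mixing bounds of \cite{BO} concern the regime where they are rare.

The closest rigorous results concern piecewise deterministic samplers. Bierkens, Kamatani and Roberts \cite{BKR} obtain scaling limits of selected observables for the Gaussian target; see \cite{SK} for a recent extension. The one-dimensional process followed by $Z$ appears in their study of the bouncy particle sampler, and our mobility along $n$ is the analogue of their diffusivity of the log-density. That sampler reflects only the component $Z$, so individual coordinates are not slowed down \cite{DPBD}; but the reflection requires the gradient. Hypocoercive estimates \cite{DMS,ADNR} give upper bounds on relaxation times, and the large-friction limit with a position-dependent mass is studied in \cite{Bla}. In comparison, the theorem here identifies the leading-order dynamics of all observables at once, for interacting systems, in a range that includes fixed friction. The proof combines the classical method of perturbed test functions \cite{EK} with a functional of the type introduced in \cite{DMS}.

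Section~\ref{s:proc} defines the scheme and its limit. Section~\ref{s:eff} computes the mobility and introduces the effective diffusion. The main theorem is proved in Section~\ref{s:limit} and applied to lattice systems in Section~\ref{s:lattice}. Standard facts about the generator are proved in the appendix.

\section{Metropolized Langevin processes with an omitted force}\label{s:proc}

Let $\cQ$ be a compact connected Riemannian manifold without boundary, and let $V,W$ be smooth functions on it. We put $U=V+W$ and $H(q,v)=\frac12|v|^2+U(q)$. The canonical distribution $\mu$ on $T\cQ$ has position marginal $\bar\mu\propto e^{-U}\mathrm{vol}$, and given $q$ the velocity is a standard Gaussian vector of $T_q\cQ$.

For the IMMP method the metric is \eqref{e:mass} and $W$ is \eqref{e:fix}. Then $\mathrm{vol}=e^Wdq$, so that $\bar\mu\propto e^{-V}dq$. Until Section~\ref{s:lattice} this special form is not used.

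Gradients, Hessians and scalar products refer to the metric. For tensors, $|\cdot|$ is the Hilbert--Schmidt norm and $|\cdot|_{\rm op}$ the operator norm. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\mu)$, and $L^2_0$ for the subspace of mean-zero functions. Sobolev norms on $\cQ$ are taken with respect to $\bar\mu$. The weighted divergence is
\[
\dv X=\tr\nabla X-X\cdot\nabla U .
\]

Let $\Pi$ be the conditional expectation given $q$, and let $F(q,v)=(q,-v)$. We also write $Fu=u\circ F$, and $u=u_e+u_o$ for the decomposition into parts even and odd under $F$. Let $D$ be the gradient in $v$, and $S=-\Delta_v+v\cdot D$ the Ornstein--Uhlenbeck operator. The Liouville operator $A$ of $H$ is skew-symmetric in $L^2(\mu)$ and exchanges even and odd functions. For a function $f$ and a vector field $X$ on $\cQ$,
\begin{equation}\label{e:A}
Af=v\cdot\nabla f,\qquad A(v\cdot X)=\dv X+Q_X,\qquad Q_X=v\cdot\nabla_vX-\tr\nabla X ,
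\end{equation}
where $\nabla_vX$ is the covariant derivative in the direction $v$.

Let $\psi_h$ be an integrator for the Hamiltonian $H-W$, defined on a set $\mathcal D_h\subset T\cQ$. We require that $F\psi_h$ be a volume-preserving involution of $\mathcal D_h$. We also require that each compact set lie in $\mathcal D_h$ for small $h$, and that $\psi_h$ agree on it with the exact flow up to $O(h^2)$. The intended example is the RATTLE integrator of \cite{PR} with the reversibility check of \cite{LRS}.

\begin{scheme}[GHMC without the force $\nabla W$]\label{scheme}
Let $\gamma>0$ and $0<h<2/\gamma$.

\emph{Step 1.} If $x=(q,v)\in\mathcal D_h$, move to $\psi_hx$ with probability $\min(1,e^{H(x)-H(\psi_hx)})$. If the move is rejected, or if $x\notin\mathcal D_h$, move to $Fx$.

\emph{Step 2.} Replace $v$ by $\alpha v+\sqrt{1-\alpha^2}\,G$, where $G$ is a standard Gaussian vector and $\alpha=(2-\gamma h)/(2+\gamma h)$.
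\end{scheme}

Step 2 is the mid-point thermostat of \cite{PR} with the dissipation matrices $\gamma M$ and $\gamma M_z$.

\begin{definition}[Langevin process with reversals]
This is the process with generator
\[
L=A+B-\gamma S,\qquad Bu=\nabla W\cdot Du+(v\cdot\nabla W)_+(Fu-u).
\]
Its relaxation time is $\trel=\inf\{t:\|e^{tL}\|_{L^2_0\to L^2_0}\le e^{-1}\}$.
\end{definition}

The first term of $B$ removes the force $-\nabla W$ from $A$. Put $\rho=|\nabla W|$. Where $\rho>0$, put
\[
n=\nabla W/\rho,\qquad Z=n\cdot v,\qquad \partial=n\cdot D,\qquad \partial^*=Z-\partial .
\]
Since $2Z_+=Z+|Z|$, we have
\begin{equation}\label{e:B}
B=\rho B_1,\qquad B_1u=\partial u_e-\partial^*u_o-|Z|u_o .
\end{equation}

\begin{proposition}[Small time step]\label{p:gen}
The closure of $L$ on $C_c^\infty(T\cQ)$ generates a contraction semigroup on $L^2(\mu)$. Its domain contains the smooth functions that are polynomial in $v$, and $L^*=FLF$. For $u\in D(L)$,
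\begin{equation}\label{e:diss}
-\langle u,Lu\rangle=\cE(u):=\gamma\|Du\|^2+\int|v\cdot\nabla W|\,u_o^2\,d\mu,
\qquad \Pi Lu=\dv\Pi(vu),
\end{equation}
the second identity holding weakly. If $\mathcal T_h$ is the transition operator of Scheme~\ref{scheme}, then $\mathcal T_h^{\lfloor t/h\rfloor}\to e^{tL}$ strongly in $L^2(\mu)$ as $h\to0$.
\end{proposition}

The proof is in the appendix. Since $\cE(Fu)=\cE(u)$, we also have $-\langle u,L^*u\rangle=\cE(u)$ on $D(L^*)$. The Gaussian Poincar\'e inequality gives $\cE(u)\ge\gamma\|u-\Pi u\|^2$.

\section{The effective diffusion}\label{s:eff}

Throughout the paper,
\[
s=\int|\nabla W|\,d\bar\mu,\qquad \Lambda=(s^2+\gamma^2)^{1/2}.
\]

\subsection{The mobility}

We freeze the position, replace $\rho$ by $s>0$, and solve $(sB_1-\gamma S)\chi=-v\cdot b$ for a given vector $b$. This is a one-dimensional problem.

On $L^2(\mathbb R,\mathcal N(0,1))$ we use the same symbols $\partial=d/dz$, $\partial^*=z-\partial$ and $S=\partial^*\partial$. We put $\|\omega\|_S=\|(1+S)\omega\|$. The relations $\partial\partial^*=S+1$, $S\partial^*=\partial^*(S+1)$ and $z=\partial+\partial^*$ give
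\begin{equation}\label{e:herm}
\|(1+z^2)\omega\|+\|(1+|z|)\omega'\|\le C\|\omega\|_S .
\end{equation}

The index $j=0$ will refer to the direction $n$, and $j=1$ to the directions orthogonal to it. Let $g_0(z)=z$ and $g_1(z)=1$. On functions with the parity of $g_j$, consider
\[
T_j=s^2\,\frac{S+1}{S+j+1}+\gamma s|z|+\gamma^2(S+j).
\]
This operator is self-adjoint on the domain of $S$, because $|z|$ is infinitesimally $S$-bounded. It satisfies $T_j\ge t_j:=s^2/(1+j)+\gamma^2$. Define
\begin{equation}\label{e:mob}
o_j=\gamma T_j^{-1}g_j,\qquad e_j=-\frac s\gamma\,\partial^*(S+j+1)^{-1}o_j,\qquad m_j=\langle g_j,o_j\rangle .
\end{equation}
At a point where $\rho>0$, write $b=(n\cdot b)n+b^\perp$, and put $\chi[b]=\chi_e+\chi_o$ with
\[
\chi_e=e_0(Z)\,n\cdot b+e_1(Z)\,v\cdot b^\perp,\qquad
\chi_o=o_0(Z)\,n\cdot b+o_1(Z)\,v\cdot b^\perp .
\]
The function $\chi_e$ is even in $v$, and $\chi_o$ is odd.

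\begin{proposition}[Mobility]\label{p:cell}
We have
\begin{equation}\label{e:cell}
(sB_1-\gamma S)\chi[b]=-v\cdot b,\qquad \Pi(v\chi[b])=m_0(n\cdot b)n+m_1b^\perp .
\end{equation}
Moreover,
\begin{equation}\label{e:mbounds}
\begin{aligned}
\frac{\gamma}{s^2+2\sqrt{2/\pi}\,\gamma s+\gamma^2}&\le m_0\le\frac{\gamma}{s^2+\gamma^2},\\
\frac{\gamma}{s^2/2+\sqrt{2/\pi}\,\gamma s+\gamma^2}&\le m_1\le\frac{\gamma}{s^2/2+\gamma^2},
\end{aligned}
\end{equation}
and, with an absolute constant $C$,
\begin{equation}\label{e:corrbounds}
\|o_j\|_S\le C\gamma/\Lambda^2,\qquad \|e_j\|_S\le Cs/\Lambda^2 .
\end{equation}
\end{proposition}

\begin{proof}
The variable $v\cdot b^\perp$ is independent of $Z$, and $S$ acts on $\omega(Z)\,v\cdot b^\perp$ as $S+1$ acts on $\omega$. By \eqref{e:B}, the even and odd parts of the first equation in \eqref{e:cell} are
\[
s\partial^*o_j+\gamma(S+j)e_j=0,\qquad -s\partial e_j+s|z|o_j+\gamma(S+j)o_j=g_j .
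\]
The definition of $e_j$ solves the first, and turns the second into $T_jo_j=\gamma g_j$. The formula for $\Pi(v\chi[b])$ follows from independence and parity.

The upper bounds in \eqref{e:mbounds} follow from $T_j\ge t_j$. Let $T_j^0=T_j-\gamma s|z|$, so that $T_j^0g_j=t_jg_j$. The lower bounds follow from $\langle g_j,T_j^{-1}g_j\rangle\langle g_j,T_jg_j\rangle\ge1$ and the values of the Gaussian moments of $|z|$ and $|z|^3$.

To prove \eqref{e:corrbounds}, drop the index and put $w=o-(\gamma/t)g$. Then $\|w\|\le2\gamma/t$, and
\[
T^0w+\gamma s|z|w=-\gamma s\,(\gamma/t)\,|z|g .
\]
Take the scalar product with $Sw$. Integration by parts gives
\[
\langle|z|w,Sw\rangle\ge-\|w\|\|w'\|,\qquad |\langle|z|g,Sw\rangle|\le2\|w'\| .
\]
Therefore
\[
\tfrac12s^2\|w'\|^2+\gamma^2\|Sw\|^2\le4\gamma s\,(\gamma/t)\|w'\|\le\tfrac12s^2\|w'\|^2+8\gamma^2(\gamma/t)^2 .
\]
Since $t\ge\Lambda^2/2$, this proves the bound on $o_j$. Finally,
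\[
(1+S)e_j=-\frac s\gamma\,\partial^*\,\frac{S+2}{S+j+1}\,o_j ,
\]
which gives the bound on $e_j$.
\end{proof}

\subsection{Assumptions and definition of the diffusion}

We assume that the following hold for some constant $K$.
\begin{description}
\item[(A1)] $|\Ric+\Hess U|_{\rm op}\le K$ and $|\Hess W|_{\rm op}\le K$ on $\cQ$.
\item[(A2)] $\operatorname{Ent}_{\bar\mu}(\phi^2)\le K\int|\nabla\phi|^2d\bar\mu$ for all smooth $\phi$.
\item[(A3)] $s\ge1$, and $|\Hess W|\le Ks$ on $\cQ$.
\end{description}
The Hessian bound in (A3) follows from (A1), with a larger $K$, when $s^2$ is at least a fixed multiple of the dimension. Until the end of Section~\ref{s:limit}, the positive constants $c,C$ depend only on $K$, and $x\asymp y$ means $cy\le x\le Cy$.

The direction $n$ is undefined at critical points of $W$, so we use a cutoff. Fix a smooth function $\kappa_0$ with values in $[0,1]$, equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,\infty)$. Put $\kappa=\kappa_0(\rho/s)$ and $\Omega=\{\rho\ge s/4\}$. By (A1) the function $\rho$ is $K$-Lipschitz. Using also (A3), we get
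\begin{equation}\label{e:cut}
|\nabla\kappa|\le C/s,\qquad |\nabla n|\le|\Hess W|/\rho\le4K\quad\text{on }\Omega .
\end{equation}

\begin{definition}[Effective diffusion]
Put $m=m_1$, and
\[
\cL f=\dv(a\nabla f),\qquad a=\mathrm{Id}-\kappa\Big(1-\frac{m_0}{m_1}\Big)\,n\otimes n .
\]
We denote by $\lambda_1$ the spectral gap of $-\cL$ in $L^2(\bar\mu)$.
\end{definition}

By \eqref{e:mbounds}, $m\asymp\gamma/\Lambda^2$ and $c\le a\le C$. In particular $m\le C/s$.

\begin{lemma}\label{l:geo}
The following estimates hold.
\begin{enumerate}
\item[(a)] $\|\dv X\|\le C\|X\|_{H^1}$ for every vector field $X$.
\item[(b)] $\|(\rho-s)\phi\|\le C\|\phi\|_{H^1}$ and $\|(1-\kappa)\phi\|\le Cs^{-1}\|\phi\|_{H^1}$ for every function or vector field $\phi$.
\item[(c)] $\lambda_1\asymp1$. If $f$ has mean zero, then $\|f\|_{H^1}\asymp\|(-\cL)^{1/2}f\|$ and $\|f\|_{H^2}+\|a\nabla f\|_{H^1}\le C\|\cL f\|$.
\item[(d)] If $X\in H^1$, then $v\cdot X\in D(L)\cap D(L^*)$ and
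\[
\|L(v\cdot X)\|=\|L^*(v\cdot X)\|\le C(\Lambda\|X\|+\|\nabla X\|).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from (A1) and the integrated Bochner formula
\begin{equation}\label{e:boch}
\|\dv X\|^2=\int\big[\tr(\nabla X\circ\nabla X)+(\Ric+\Hess U)(X,X)\big]\,d\bar\mu .
\end{equation}

For (b), recall that $\rho$ is $K$-Lipschitz with mean $s$. By (A2) and Herbst's argument \cite[\S5.4]{BGL}, $\int e^{c(\rho-s)^2}d\bar\mu\le2$. The entropy inequality gives
\[
c\int(\rho-s)^2\phi^2d\bar\mu\le\operatorname{Ent}_{\bar\mu}(\phi^2)+(\ln2)\|\phi\|^2\le C\|\phi\|_{H^1}^2 .
\]
For a vector field, apply this to its length. The second estimate follows from $1-\kappa\le2|\rho-s|/s$.

For (c), (A2) implies a Poincar\'e inequality. This gives $\lambda_1\ge c$ and the equivalence of the $H^1$ norms. Take $X=a\nabla f$ in \eqref{e:boch}. By \eqref{e:cut}, $\nabla X=a\Hess f+R$ with $|R|\le C|\nabla f|$. Also
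\[
\tr(a\Hess f\,a\Hess f)=|a^{1/2}\Hess f\,a^{1/2}|^2\ge c|\Hess f|^2 .
\]
Hence $\|\Hess f\|\le C(\|\cL f\|+\|\nabla f\|)\le C\|\cL f\|$, and the bound on $a\nabla f$ follows.

To bound $\lambda_1$ from above, let $W_0$ be $W$ minus its mean. By (b) with $\phi=1$ and by (A3), $\|\nabla W\|_{H^1}\le Cs$. Then (a) gives
\[
s^2\le\|\nabla W\|^2=-\langle W_0,\dv\nabla W\rangle\le Cs\|W_0\| .
\]
So the Rayleigh quotient of $W_0$ is at most $C$.

For (d), first let $X$ be smooth. By \eqref{e:A} and (a), $\|A(v\cdot X)\|\le C\|X\|_{H^1}$. By \eqref{e:B} and (b),
\[
\|B(v\cdot X)\|\le C\|\rho X\|\le C(s\|X\|+\|X\|_{H^1}).
\]
Finally $S(v\cdot X)=v\cdot X$ and $L^*(v\cdot X)=-FL(v\cdot X)$. The general case follows because $L$ and $L^*$ are closed.
\end{proof}

\section{The large system limit}\label{s:limit}

We assume (A1)--(A3) and put
\[
\eps=s^{-1}+(s\gamma^2)^{-1/3}.
\]

\subsection{Corrected observables}

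At fixed friction, the thermostat alone is too weak to control the remainder in the perturbed test function method. The main part of that remainder will be odd in $v$, and odd functions are damped faster.

\begin{lemma}[Damping of odd functions]\label{l:odd}
Let $r_1$ be odd in $v$ and vanish for $q\notin\Omega$, and let $\Pi r_2=0$. Put $\Gamma=\max\{\gamma,(s^2\gamma)^{1/3}\}$. Then
\[
|\langle u,r_1+r_2\rangle|\le C\big(\Gamma^{-1/2}\|r_1\|+\gamma^{-1/2}\|r_2\|\big)\,\cE(u)^{1/2}.
\]
\end{lemma}

\begin{proof}
The inequality $\cE(u)\ge\gamma\|u-\Pi u\|^2$ handles $r_2$. It also handles $r_1$ when $\gamma\ge s$.

Suppose that $\gamma<s$, and put $\ell=(\gamma/s)^{1/3}<1$. For a function $w$ of one variable, comparing $w(z)$ with $w(z+2\ell)$ gives
\[
\int_{-\ell}^{\ell}w^2dz\le2\int_\ell^{3\ell}w^2dz+8\ell^2\int_{-\ell}^{3\ell}(w')^2dz .
\]
The Gaussian density is bounded above and below on $[-1,3]$. Thus, in Gaussian norms,
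\[
s\ell\,\|w\|^2\le C\big(s\langle|z|w,w\rangle+\gamma\|w'\|^2\big).
\]
Apply this to $u_o$ in the variable $Z$, at each $q\in\Omega$. Since $s\ell=\Gamma$, $\rho\ge s/4$ on $\Omega$, and $\|Du_o\|\le\|Du\|$, we obtain $\Gamma\|1_\Omega u_o\|^2\le C\cE(u)$. It remains to note that $\langle u,r_1\rangle=\langle1_\Omega u_o,r_1\rangle$.
\end{proof}

\begin{lemma}[Transport of the correctors]\label{l:transport}
Let $\omega\in D(S)$. Let $\phi$ be a smooth function and $X$ a smooth vector field, both supported in $\Omega$, with $X\perp n$. Then $u=\phi\,\omega(Z)$ belongs to $D(L)$, and
\[
\|Au\|+\|(\rho-s)B_1u\|\le C\|\omega\|_S\|\phi\|_{H^1}.
\]
The same holds for $u=\omega(Z)\,v\cdot X$, with $\|X\|_{H^1}$ in place of $\|\phi\|_{H^1}$.
\end{lemma}

\begin{proof}
First let $\omega$ be a polynomial. By \eqref{e:A},
\begin{align*}
A(\phi\,\omega(Z))&=\omega(Z)\,v\cdot\nabla\phi+\phi\,\omega'(Z)(\dv n+Q_n),\\
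A(\omega(Z)\,v\cdot X)&=\omega(Z)(\dv X+Q_X)+\omega'(Z)\,(v\cdot X)(\dv n+Q_n).
\end{align*}
Write $v=Zn+v'$. For any vector field $Y$, the function $Q_Y$ is the sum of three terms: $(Z^2-1)\,n\cdot\nabla_nY$, then $Z$ times a linear form in $v'$, and a centred quadratic form in $v'$. The coefficients of the two forms have Hilbert--Schmidt norm at most $2|\nabla Y|$.

Conditionally on $(q,Z)$, the $L^4$ norm of $Q_Y$ is therefore at most $C|\nabla Y|(1+Z^2)$, with $C$ independent of the dimension. For $Y=n$ the first term vanishes, and \eqref{e:cut} gives the bound $C(1+|Z|)$. The conditional $L^4$ norm of $v\cdot X$ is at most $C|X|$, and the conditional $L^2$ norm of $v\cdot\nabla\phi$ is at most $(1+|Z|)|\nabla\phi|$.

The divergences are controlled by Lemma~\ref{l:geo}(a). In particular,
\[
\|\phi\,\dv n\|\le\|\dv(\phi n)\|+\|\nabla\phi\|\le C\|\phi\|_{H^1},
\]
and this also applies to the Lipschitz function $\phi=|X|$. Together with \eqref{e:herm}, these bounds prove the estimate on $Au$.

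By \eqref{e:B} and \eqref{e:herm}, the $L^2$ norm of $B_1u$ at fixed $q$ is at most $C\|\omega\|_S|\phi|$, respectively $C\|\omega\|_S|X|$. Lemma~\ref{l:geo}(b) gives the estimate on $(\rho-s)B_1u$.

The norm of $Su$ at fixed $q$ satisfies the same bound. Since polynomials are dense in $D(S)$ and $L$ is closed, the result extends to all $\omega\in D(S)$.
\end{proof}

For $f\in C^\infty(\cQ)$, define the corrected observable
\[
Jf=\kappa f+\chi[\kappa\nabla f]+m(1-\kappa)\,v\cdot\nabla f .
\]
The first term is cut off so that no large remainder arises where reversals are rare. The last term restores the flux that the cutoff removes.

\begin{proposition}[Corrected observables]\label{p:corr}
We have $Jf\in D(L)$. With $r[f]=LJf-m\cL f$,
\begin{gather}
\|Jf-f\|\le Cs^{-1}\|f\|_{H^1},\qquad \|r[f]\|\le Cs^{-1}\|f\|_{H^2},\label{e:J}\\
|\langle u,r[f]\rangle|\le C\eps\sqrt m\;\cE(u)^{1/2}\,\|f\|_{H^2}.\label{e:r}
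\end{gather}
\end{proposition}

\begin{proof}
The first bound in \eqref{e:J} follows from Lemma~\ref{l:geo}(b), from \eqref{e:corrbounds}, and from $m\le C/s$.

Put $b=\kappa\nabla f$, $\chi=\chi[b]$ and $X=m(1-\kappa)\nabla f$. By \eqref{e:cut},
\[
\|n\cdot b\|_{H^1}+\|b^\perp\|_{H^1}\le C\|f\|_{H^2}.
\]
Lemma~\ref{l:transport} shows that $Jf\in D(L)$. By \eqref{e:cell}, $\Pi(vJf)=ma\nabla f$. Hence \eqref{e:diss} gives the exact identity $\Pi LJf=m\cL f$. Next,
\[
L(\kappa f)=v\cdot b+f\,v\cdot\nabla\kappa,\qquad L\chi=A\chi-v\cdot b+(\rho-s)B_1\chi .
\]
It follows that $r[f]=r_1+r_2$, where
\begin{align*}
r_1&=f\,v\cdot\nabla\kappa+A\chi_e+(\rho-s)B_1\chi_e,\\
r_2&=(\mathrm{Id}-\Pi)\big[A\chi_o+(\rho-s)B_1\chi_o+L(v\cdot X)\big].
\end{align*}

The function $r_1$ is odd, because $B_1\chi_e=\partial\chi_e$, and it vanishes outside $\Omega$. By \eqref{e:cut}, \eqref{e:corrbounds} and Lemma~\ref{l:transport},
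\[
\|r_1\|\le C(s^{-1}+s\Lambda^{-2})\|f\|_{H^2}\le Cs^{-1}\|f\|_{H^2}.
\]
By Lemma~\ref{l:geo}(b), $\|X\|\le Cms^{-1}\|f\|_{H^2}$. Also $\|\nabla X\|\le Cm\|f\|_{H^2}$. Lemmas~\ref{l:geo}(d) and~\ref{l:transport} now give
\[
\|r_2\|\le C\Big(\frac{\gamma}{\Lambda^2}+\frac{m\Lambda}{s}\Big)\|f\|_{H^2}\le C\,\frac{\gamma}{s\Lambda}\,\|f\|_{H^2}.
\]
This completes the proof of \eqref{e:J}.

Finally, $m\asymp\gamma/\Lambda^2$ implies
\[
\frac1m\Big(\frac1{s^2\Gamma}+\frac{\gamma}{s^2\Lambda^2}\Big)
\le C\Big(\frac{s^2+\gamma^2}{s^2\gamma\Gamma}+\frac1{s^2}\Big)
\le C\Big(\frac1{\gamma\Gamma}+\frac1{s^2}\Big)\le C\eps^2 .
\]
So Lemma~\ref{l:odd} gives \eqref{e:r}.
\end{proof}

\subsection{Decay of the fast modes}

For $\lambda>0$, let $E_\lambda$ be the orthogonal projection of $L^2(\mu)$ onto the span of the eigenfunctions of $-\cL$ with eigenvalue at most $\lambda$. These are smooth functions of $q$.

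\begin{proposition}[Fast modes]\label{p:fast}
For all $\lambda>0$ and $u\in L^2(\mu)$,
\begin{equation}\label{e:fast}
\int_0^\infty\|(\mathrm{Id}-E_\lambda)e^{tL}u\|^2dt\le\frac C\gamma\Big(1+\frac{\Lambda^2}{\lambda}\Big)\|u\|^2 .
\end{equation}
In particular, $\|e^{tL}\|_{L^2_0\to L^2_0}\le Ce^{-cmt}$.
\end{proposition}

\begin{proof}
By density, take $u\in D(L)$ with $\|u\|=1$. Put $u_t=e^{tL}u$ and $u_t^\perp=u_t-\Pi u_t$. By \eqref{e:diss},
\begin{equation}\label{e:perp}
\int_0^\infty\|u_t^\perp\|^2dt\le\frac1{2\gamma}.
\end{equation}
Define
\[
f_t=(\lambda-\cL)^{-1}\Pi u_t,\qquad X_t=a\nabla f_t,\qquad j_t=\Pi(vu_t),\qquad G_t=\langle\Pi u_t,-\cL f_t\rangle .
\]
The spectral theorem gives $\frac12\|(\Pi-E_\lambda)u_t\|^2\le G_t\le1$. We also have
\[
G_t=\lambda\langle f_t,-\cL f_t\rangle+\|\cL f_t\|^2 .
\]
By Lemma~\ref{l:geo}(c), $\|X_t\|^2\le CG_t/\lambda$ and $\|\nabla X_t\|^2\le CG_t$. Moreover $\|j_t\|\le\|u_t^\perp\|$.

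Consider $\Phi_t=\langle u_t,v\cdot X_t\rangle$. It satisfies $|\Phi_t|\le C\lambda^{-1/2}$, and
\[
\dot\Phi_t=\langle u_t,L^*(v\cdot X_t)\rangle+\langle j_t,\dot X_t\rangle .
\]
Since $\Pi L^*(v\cdot X_t)=-\cL f_t$, Lemma~\ref{l:geo}(d) bounds the first term from below by
\[
G_t-C(1+\Lambda\lambda^{-1/2})\,\|u_t^\perp\|\,G_t^{1/2}.
\]
By \eqref{e:diss}, $(\lambda-\cL)\dot f_t=\dv j_t$. Testing this equation with $\dot f_t$ gives $\|\dot X_t\|\le C\|j_t\|$. Consequently,
\[
\dot\Phi_t\ge\tfrac12G_t-C(1+\Lambda^2/\lambda)\|u_t^\perp\|^2 .
\]
Integrate in time, using \eqref{e:perp} and $2\lambda^{-1/2}\le\gamma^{-1}(1+\gamma^2/\lambda)$. This proves \eqref{e:fast}.

For $\lambda=\lambda_1/2$, the range of $E_\lambda$ consists of the constants. Since $\|u_t\|$ is nonincreasing, \eqref{e:fast} then gives $\|e^{tL}\|^2_{L^2_0\to L^2_0}\le C/(mt)$. The semigroup property turns this into exponential decay.
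\end{proof}

\begin{remark}\label{r:small}
Suppose that (A1) and (A2) hold and that $s\le1$. The same proof applies with $a=\mathrm{Id}$ and $\Lambda^2=1+\gamma^2$, because the parts of Lemma~\ref{l:geo} that it uses then need neither $n$ nor (A3). It gives $\trel\le C(\gamma+\gamma^{-1})$. This includes the classical case \cite{DMS} in which the whole force is computed.
\end{remark}

\subsection{Convergence to the effective diffusion}

\begin{theorem}[Effective dynamics]\label{t:main}
Assume (A1)--(A3). There are constants $c,C>0$, depending only on $K$, such that for all $\gamma>0$ and $\tau>0$,
\[
\big\|e^{\tau L/m}-e^{\tau\cL}\Pi\big\|_{L^2(\mu)\to L^2(\mu)}\le C\sqrt\eps\,(1+\tau^{-1/2})\,e^{-c\tau}.
\]
\end{theorem}

\begin{proof}
Put $P_\tau=e^{\tau L/m}$ and $\bar P_\tau=e^{\tau\cL}\Pi$. Both fix the constants and preserve $L^2_0$, so we work on $L^2_0$. There both have norm at most $Ce^{-c\tau}$, by Proposition~\ref{p:fast} and Lemma~\ref{l:geo}(c). We may therefore assume that $\eps\le1$. Set $\lambda=1/\eps$.

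\emph{Step 1: slow modes.} Let $f=E_\lambda f$ with $\|f\|=1$, and put $f_\sigma=e^{\sigma\cL}f$. Let $u\in D(L^*)$ with $\|u\|=1$, and put $u_\sigma=P_\sigma^*u$. Then
\[
\frac{d}{d\sigma}\langle u_\sigma,Jf_{\tau-\sigma}\rangle
=\frac1m\langle u_\sigma,r[f_{\tau-\sigma}]\rangle-\langle u_\sigma,(J-\mathrm{Id})\cL f_{\tau-\sigma}\rangle .
\]
The energy identity gives $\int_0^\infty\cE(u_\sigma)\,d\sigma\le m/2$. Lemma~\ref{l:geo}(c) and the spectral theorem give
\[
\int_0^\infty\|f_\sigma\|_{H^2}^2\,d\sigma\le C\lambda,\qquad
\int_0^\infty\|\cL f_\sigma\|_{H^1}\,d\sigma\le C\int_0^\infty\min(\lambda,\sigma^{-1})^{3/2}d\sigma\le C\sqrt\lambda .
\]
Integrate the identity over $[0,\tau]$. By \eqref{e:r} and the Cauchy--Schwarz inequality, the first term contributes at most $C\eps\sqrt\lambda$. By \eqref{e:J}, the second contributes at most $C\sqrt\lambda/s$. Replacing $J$ by the identity at the two endpoints also costs at most $C\sqrt\lambda/s$. Since $s^{-1}\le\eps$, we get
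\[
|\langle u,P_\tau f-\bar P_\tau f\rangle|\le C\sqrt\eps .
\]
The same bound holds for $P_\tau^*=FP_\tau F$, because $F$ fixes functions of $q$. Thus, uniformly in $\tau$,
\begin{equation}\label{e:slow}
\|(P_\tau-\bar P_\tau)E_\lambda\|+\|E_\lambda(P_\tau-\bar P_\tau)\|\le C\sqrt\eps .
\end{equation}

\emph{Step 2: fast modes.} Let $E_\lambda u=0$ and $\|u\|=1$. By Proposition~\ref{p:fast},
\[
\int_0^\infty\|(\mathrm{Id}-E_\lambda)P_\sigma u\|^2d\sigma\le C(\Lambda^{-2}+\lambda^{-1})\le C\eps .
\]
Hence there is $\sigma\in(0,\tau]$ with $\|(\mathrm{Id}-E_\lambda)P_\sigma u\|^2\le C\eps/\tau$. Since $E_\lambda\bar P_\sigma u=0$, estimate \eqref{e:slow} gives $\|E_\lambda P_\sigma u\|\le C\sqrt\eps$. By contractivity,
\[
\|P_\tau u\|\le\|P_\sigma u\|\le C\sqrt\eps\,(1+\tau^{-1/2}).
\]
Also $\|\bar P_\tau u\|\le e^{-\lambda\tau}\le(\eps/\tau)^{1/2}$. Together with \eqref{e:slow}, this yields
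\[
\|P_\tau-\bar P_\tau\|\le C\sqrt\eps\,(1+\tau^{-1/2}).
\]

\emph{Step 3: large times.} The exponential factor follows from the decay of both semigroups and the identity
\[
P_\tau-\bar P_\tau=(P_{\tau/2}-\bar P_{\tau/2})P_{\tau/2}+\bar P_{\tau/2}(P_{\tau/2}-\bar P_{\tau/2}).\qedhere
\]
\end{proof}

\begin{corollary}[Sampling efficiency]\label{c:eff}
Assume (A1)--(A3). There are $\eps_0,s_0>0$, depending only on $K$, with the following properties.
\begin{enumerate}
\item[(i)] If $\eps\le\eps_0$, then $|m\lambda_1\trel-1|\le C\sqrt\eps$. In particular $\trel\asymp\gamma+s^2/\gamma$.
\item[(ii)] For every $u\in L^2_0$, the asymptotic variance $\sigma^2(u)=2\int_0^\infty\langle u,e^{tL}u\rangle\,dt$ satisfies
\[
\big|m\,\sigma^2(u)-2\langle\Pi u,(-\cL)^{-1}\Pi u\rangle\big|\le C\sqrt\eps\,\|u\|^2 .
\]
\item[(iii)] If $s\ge s_0$, then $\inf_{\gamma>0}\trel\asymp s$.
\end{enumerate}
\end{corollary}

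\begin{proof}
By the theorem, the norm of $P_\tau$ on $L^2_0$ differs from $e^{-\lambda_1\tau}$ by at most $C\sqrt\eps(1+\tau^{-1/2})$. Evaluate this at $\tau=(1\pm C'\sqrt\eps)/\lambda_1$ with $C'$ large, and use $\lambda_1\asymp1$. This proves (i). Part (ii) follows by integrating the theorem in $\tau$.

For (iii), Proposition~\ref{p:fast} with $\gamma=s$ gives the upper bound. For the lower bound, let $\gamma>0$ be arbitrary and let $f$ be a normalized eigenfunction of $-\cL$ with eigenvalue $\lambda_1$. Then $\|f\|_{H^2}\le C$. By \eqref{e:J} and $m\le C/s$,
\[
\|e^{tL}f-f\|\le2\|Jf-f\|+t\|LJf\|\le C(1+t)/s .
\]
This is at most $1/2$ when $s\ge s_0$ and $t\le cs$.
\end{proof}

\begin{remark}[Anisotropy]
For $\gamma\ll s$, \eqref{e:mbounds} gives $m_0/m_1=\frac12+O(\gamma/s)$. The tensor $a$ cannot be replaced by the identity in this regime. Indeed, $f=W_0/s$ is bounded in $H^2$, so $\langle f,e^{\tau\cL}f\rangle=\|f\|^2-\tau\langle f,-\cL f\rangle+O(\tau^2)$. Here $\langle f,-\cL f\rangle=m_0/m_1+O(1/s)$, whereas $a=\mathrm{Id}$ would give $1+O(1/s)$.
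\end{remark}

The regimes are summarized in Table~\ref{tab}. The last column counts the mean number of reversals in one relaxation time at equilibrium, which is $s\,\trel/\sqrt{2\pi}$. In the scheme, each reversal is a rejected step and so requires an evaluation of $W$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Friction & $m_0$ & $m_1$ & $\trel$ & Reversals\\
\hline
$s^{-1/2}\ll\gamma\ll s$ & $\sim\gamma/s^2$ & $\sim2\gamma/s^2$ & $\asymp s^2/\gamma$ & $\asymp s^3/\gamma$\\
$\gamma\asymp s$ & $\asymp1/s$ & $\asymp1/s$ & $\asymp s$ & $\asymp s^2$\\
$\gamma\gg s$ & $\sim1/\gamma$ & $\sim1/\gamma$ & $\asymp\gamma$ & $\asymp\gamma s$\\
\hline
\end{tabular}
\caption{The process with reversals under (A1)--(A3), as $s\to\infty$.}\label{tab}
\end{table}

\section{Analysis of a lattice of interacting particles}\label{s:lattice}

We now verify the assumptions for the IMMP method. Let $I\subset\mathbb Z^d$ have $N$ sites, and let $\cQ=(\mathbb R/2\pi\mathbb Z)^I$. Take
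\[
V=\sum_{i\in I}V_i,\qquad \xi=(\xi_i)_{i\in I},\qquad M=M_z=\mathrm{Id},\qquad 0<\nu\le\nu_0 .
\]
The metric is \eqref{e:mass}, the omitted potential is \eqref{e:fix}, and $\bar\mu\propto e^{-V}dq$. We assume the following.
\begin{description}
\item[(L1)] The functions $V_i$ and $\xi_i$ are smooth and depend only on the $q_j$ with $|j-i|\le R$. Their partial derivatives of order at most three are bounded by $K_0$.
\item[(L2)] The measure $\bar\mu$ satisfies a logarithmic Sobolev inequality with constant $K_0$ for the flat metric.
\item[(L3)] The Fixman potential is extensive: $\max W-\min W\ge\nu^2N/K_0$.
\end{description}
Assumption (L2) is known to hold uniformly in $N$ for chains at every temperature, and in every dimension at high temperature \cite{Zeg,SZ}. In this section constants depend only on $d,R,K_0,\nu_0$, unless stated otherwise.

\begin{theorem}[Cost of omitting the Fixman force]\label{t:lattice}
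Assume (L1)--(L3). Then $s\asymp\nu^2\sqrt N$, and (A1) and (A2) hold with $K$ independent of $N$ and $\nu$. So does (A3) whenever $s\ge1$, and Theorem~\ref{t:main} then applies. Moreover:
\begin{enumerate}
\item[(i)] For each fixed $\gamma>0$, $\trel\asymp1+\nu^4N$, with constants that may also depend on $\gamma$.
\item[(ii)] If $\nu^4N$ is large enough, then $\inf_{\gamma>0}\trel\asymp\nu^2\sqrt N$.
\item[(iii)] If the Fixman force is computed, then $\trel\le C(\gamma+\gamma^{-1})$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: geometric bounds.} Here $\partial_i$ denotes the coordinate derivative $\partial/\partial q_i$. Call an array $T_{i_1\dots i_k}(q)$ localized if its entries are bounded by $Ce^{-c\operatorname{diam}\{i_1,\dots,i_k\}}$. Exponentials are summable on $\mathbb Z^d$. Hence a contraction of localized arrays is localized, provided that the factors are connected through shared indices and that a free index remains. By Schur's test, a localized matrix has bounded operator norm.

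By (L1), the matrix $M_\nu$ has range $2R$ and satisfies $\mathrm{Id}\le M_\nu\le C_1\mathrm{Id}$. The series
\[
M_\nu^{-1}=C_1^{-1}\sum_{k\ge0}(\mathrm{Id}-M_\nu/C_1)^k
\]
shows that $M_\nu^{-1}$ is localized. So are the first two derivatives of $V$ and of $\nu^{-2}M_\nu$.

The Christoffel symbols and the Ricci tensor are sums of connected contractions of these arrays. The same is true of
\[
w_j:=\nu^{-2}\partial_jW=\tfrac12\tr\big(M_\nu^{-1}\,\nu^{-2}\partial_jM_\nu\big),
\]
of $\partial_iw_j$, and of the Riemannian Hessians of $V$ and $\nu^{-2}W$. This proves (A1), together with
\begin{equation}\label{e:lat}
|\nabla W|+|\Hess W|\le C\nu^2\sqrt N .
\end{equation}
The two metrics are uniformly equivalent, so (L2) gives (A2).

\emph{Step 2: size of the force.} Any two configurations are joined by moving each coordinate in turn by at most $\pi$. Thus (L3) gives $\sum_j\max|w_j|\ge cN$. Since $|w_j|\le C$, there is $c_1>0$ such that $\max|w_j|\ge c_1$ for at least $c_1N$ sites $j$.

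Fix such a site and a maximizer $q^*$ of $|w_j|$. We have $|\partial_iw_j|\le Ce^{-c|i-j|}$. Hence there are constants $R_1,\eta>0$ such that $|w_j|\ge c_1/2$ on the event
\[
\{|q_i-q_i^*|\le\eta\ \text{ for all }i\in I\text{ with }|i-j|\le R_1\}.
\]
By (L1), the conditional density of these coordinates given the others is bounded below. The event therefore has probability at least $c$. By the Cauchy--Schwarz inequality,
\[
s\ge c\,\nu^2N^{-1/2}\sum_j\int|w_j|\,d\bar\mu\ge c\,\nu^2\sqrt N .
\]
With \eqref{e:lat}, this proves $s\asymp\nu^2\sqrt N$ and the Hessian bound in (A3).

\emph{Step 3: relaxation times.} Part (ii) is Corollary~\ref{c:eff}(iii), and part (iii) follows from Remark~\ref{r:small}. For (i), fix $\gamma$. The upper bound follows from Proposition~\ref{p:fast} when $s\ge1$, and from Remark~\ref{r:small} otherwise. For large $s$, the lower bound is Corollary~\ref{c:eff}(i).

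For bounded $s$, let $f$ be $\sin q_i$ minus its mean. Then $\|f\|\ge c$, by the lower bound on conditional densities, and $\|e^{tL}f-f\|\le t\|\nabla f\|\le t$. Hence $\trel\ge c$.
\end{proof}

\begin{example}
Consider a chain $I=\{1,\dots,N\}$, $N\ge2$, with any potential satisfying (L1). Penalize $\xi_i=\cos(q_{i+1}-q_i)$ for $i<N$, and put $\xi_N=0$. At $q=0$ we have $W=0$. At $q_i=i\pi/2$, the Gram matrix $G$ of $\xi_1,\dots,\xi_{N-1}$ is tridiagonal with entries $-1,2,-1$. By induction, each leading minor of $\mathrm{Id}+\nu^2G$ is at least $1+\nu^2$ times the previous one. So $W\ge\frac12(N-1)\ln(1+\nu^2)$ there, and (L3) holds.
\end{example}

\begin{remark}
Under (L1)--(L3) and at fixed friction, the relaxation time without the Fixman force stays bounded exactly when $\nu=O(N^{-1/4})$. At fixed penalty, one relaxation time contains of order $N^{3/2}$ reversals at fixed friction, and at least of order $N$ for every choice of friction.
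\end{remark}

\appendix
\section{The generator and the small time step limit}

We prove Proposition~\ref{p:gen}. Constants in this appendix may depend on the system.

\emph{The generator.} The operator $L_0=A-\gamma S$ is dissipative on $C_c^\infty(T\cQ)$. We show that $1-L_0$ has dense range, by the cutoff argument of \cite[Ch.~5]{HN}. If $u$ is orthogonal to the range, then $(1+A+\gamma S)u=0$, and $u$ is smooth by H\"ormander's theorem. Let $\zeta=\zeta_0(|v|/R)$, where $\zeta_0$ is a smooth compactly supported function equal to $1$ near $0$. Testing the equation with $\zeta^2u$ gives
\[
\|\zeta u\|^2+\gamma\|D(\zeta u)\|^2=\int u^2(\zeta A\zeta+\gamma|D\zeta|^2)\,d\mu\le CR^{-1}\|u\|^2 .
\]
Letting $R\to\infty$ gives $u=0$. By the Lumer--Phillips theorem, the closure of $L_0$ generates a contraction semigroup.

By \eqref{e:B}, on $C_c^\infty$ we have
\[
-\langle u,Bu\rangle=\int\rho|Z|u_o^2\,d\mu,\qquad B^*=FBF,\qquad \Pi B=0 .
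\]
Moreover $\|Bu\|\le C(\|u\|+\|Du\|)$ and $\gamma\|Du\|^2\le\|u\|\|L_0u\|$. So $B$ is dissipative and has $L_0$-bound zero. Hence $L=L_0+B$ generates a contraction semigroup on the same domain, with the same core \cite[\S3.3]{Pazy}.

The identities \eqref{e:diss} hold on the core and extend by closure. On the core, $L^*$ agrees with $FLF$. Both operators generate contraction semigroups, so they are equal. Smooth functions that are polynomial in $v$ are approximated in the graph norm by means of the cutoffs $\zeta$.

\emph{The scheme.} Write $\mathcal T_h=\mathcal K_h\alpha^S$, where $\mathcal K_h$ is the operator of Step 1. Both factors preserve $\mu$, so they are contractions. Let $u\in C_c^\infty$. Since $\psi_h^{-1}=F\psi_hF$, the function $\mathcal K_hu-u$ is supported in a fixed compact set for small $h$. On that set,
\[
H\circ\psi_h-H=h\,v\cdot\nabla W+O(h^2).
\]
The rejection probability there is $h(v\cdot\nabla W)_++O(h^2)$. Therefore $(\mathcal K_hu-u)/h\to(A+B)u$ in $L^2(\mu)$, and $\mathcal K_h\to\mathrm{Id}$ strongly.

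Also $(\alpha^Su-u)/h\to-\gamma Su$. Thus $(\mathcal T_hu-u)/h\to Lu$ on a core of $L$. For contractions, this implies the strong convergence of $\mathcal T_h^{\lfloor t/h\rfloor}$ to $e^{tL}$ \cite[Ch.~1, Theorem~6.5]{EK}. \qed

\end{document}
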